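# A Sharp Tractability Threshold for Fisher Markets with Social Influence and Bounded Elasticities

Claude

*Autonomous unpublished manuscript*

## Abstract

In an influence Fisher market, what a buyer wants depends on what her neighbors consume. Zhao, Goktas, and Greenwald gave polynomial-time algorithms for these markets when utilities are smooth, jointly concave, and homogeneous in the buyer's own bundle. We observe that such utilities cannot depend on the neighbors at all.

We then determine how much influence can be tolerated in markets whose demands are single-valued, have fixed supports and bounded elasticities, and are diagonally dominant in prices. The elasticity bounds assign each group of buyers a Katz–Bonacich centrality $K$ and a dominance margin $\mu$. If $K<\mu$ in every group, a *tâtonnement* process that needs no Nash equilibrium oracle converges linearly. If $K\le\mu$, an $\varepsilon$-equilibrium can be computed from demand queries in time polynomial in the input size and $\log(1/\varepsilon)$. Neither result needs homogeneity, joint concavity, or a monotone pseudo-game.

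The criterion is exact for every rational choice of the bounds. If $K>\mu$ in some group, then for a constant $\varepsilon$ the problem is PPAD-hard over the markets obeying those bounds, even on acyclic networks. Here approximate equilibria may give a buyer only goods that she values.

## 1 Introduction

General equilibrium theory explains prices as the values at which supply meets demand. Walras proposed that markets find these values by *tâtonnement*, raising the prices of scarce goods and lowering the others, and Arrow and Debreu (1954) proved that the values exist. Computing them is hard in general. Fisher markets, whose buyers arrive with fixed budgets, are an important exception. When utilities are continuous, concave, and homogeneous (CCH), their equilibria solve the Eisenberg–Gale convex program (Eisenberg and Gale, 1959).

This classical picture leaves out fashion, imitation, and rivalry. Chen and Teng (2011) studied markets in which a trader's utility also depends on her neighbors' bundles, and showed that their equilibria can be PPAD-hard to find. Zhao, Goktas, and Greenwald (2023) sought a tractable class of such *influence Fisher markets*. They assume that each utility is twice continuously differentiable, jointly concave in all bundles, and homogeneous in the buyer's own bundle. Under these assumptions they give an $O(1/T)$ rate for the extragradient method, and an $O(1/\sqrt T)$ rate for *tâtonnement* with an oracle for the buyers' Nash equilibrium.

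Joint concavity and homogeneity together, however, force every utility to be independent of the neighbors (Proposition 1). So the question of how much influence is compatible with efficient computation remains.

In this paper, we answer it in terms of demand elasticities, for single-valued demands with fixed supports. Buyers are divided into groups, which may be singletons. A matrix $\Gamma$ bounds how strongly each group responds to each group's consumption. A vector $L$ bounds the responses to prices. A positive vector $\mu$ gives the margin by which own-price effects dominate cross-price effects. The deciding quantity is the weighted Katz–Bonacich centrality
$$K=\Gamma L+\Gamma^2L+\Gamma^3L+\cdots,$$
which bounds the part of a price shock that reaches a buyer through the network.

First, we show that markets with $K\le\mu$ are tractable (Theorem 2). If the inequality is strict in every group, *tâtonnement* with myopic buyers converges linearly, with a contraction factor that depends only on $(\Gamma,L,\mu)$. Up to and including the boundary, an anchored variant has an $O(1/T)$ last-iterate rate, and a centralized algorithm runs in time polynomial in $\log(1/\varepsilon)$. The centralized algorithm also admits isolated buyers with linear utilities. It therefore covers the class of Zhao et al. as they state it (Corollary 1).

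Next, we show that the condition cannot be relaxed. Fix any rational $(\Gamma,L,\mu)$ that violates it in one coordinate. Then some markets obeying these bounds have exponentially many equilibria. For a constant $\varepsilon$, finding an $\varepsilon$-equilibrium in the sense of Definition 1 is PPAD-hard, and deterministic algorithms need exponentially many demand queries (Theorem 3). The hard networks are acyclic, so the buyers' game at fixed prices is trivial, and all the feedback passes through prices.

Finally, suppose all buyers have CES utilities with the same elasticity of substitution $\sigma$, and let $\gamma$ bound the elasticity of demand with respect to others' consumption. The threshold is then
$$\gamma^*(\sigma)=\begin{cases}0,&\sigma\le 1/2,\\ 1-\dfrac1{2\sigma},&1/2<\sigma\le1,\\[4pt] \dfrac1{2\sigma},&\sigma\ge1.\end{cases}\tag{1}$$
It is at most $1/2$, although best responses at fixed prices contract for every $\gamma<1$.

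**Related Work.** The closest positive result is due to Datar (2025). He removes homogeneity from the variational inequality of Zhao et al. and gives a two-timescale *tâtonnement* that needs no Nash equilibrium oracle. His analysis rests on strict monotonicity or variational stability. Monotonicity and global variational stability can both fail in our class under arbitrarily weak influence (Proposition 2). We do not claim that our class contains his. Chen and Teng (2011) prove hardness for linear and threshold influence at inverse-polynomial accuracy, and give a quasi-polynomial algorithm for certain hierarchical markets with constantly many goods. We borrow their device of pinning prices with a wealthy buyer.

Without influence, diagonal dominance is a classical stability condition (Arrow, Block, and Hurwicz, 1959). Fast discrete *tâtonnement* was established for substitutes by Cole and Fleischer (2008), and for mild complements by Cheung, Cole, and Rastogi (2012). At fixed prices, $\gamma<1$ is a form of the moderate social influence condition (Horst and Scheinkman, 2006). Katz–Bonacich centrality describes equilibria of network games (Ballester, Calvó-Armengol, and Zenou, 2006) and of markets with social comparisons (Ghiglino and Goyal, 2010).

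Turning a matrix of Lipschitz bounds into a weighted maximum-norm contraction is standard (Bertsekas and Tsitsiklis, 1989). Allen, Arkolakis, and Li (2024) use a matrix of elasticity bounds to obtain a sharp uniqueness condition for spatial models. Our anchored process is the iteration of Halpern (1967), analyzed as by Sabach and Shtern (2017). Our centralized algorithm calls the fixed-point method of OpenAI (2026), explained by Fearnley (2026), in the form proved by Lu, Xiao, and Fang (2026). Our contribution is the criterion $K\le\mu$ for the coupled system of prices and tastes, together with the construction that matches it for every choice of bounds.

## 2 Preliminaries

In this section, we define the markets and the elasticity bounds by which we classify them. All proofs appear in Appendix B, and the results that we cite are stated in Appendix A.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the maximum norm, and Lipschitz constants refer to it unless stated otherwise. Logarithms and inequalities apply to vectors entrywise. The map $\operatorname{clip}_I$ is the projection onto the interval $I$, and $\operatorname{clip}=\operatorname{clip}_{[-1,1]}$. A point $\tau$ is a *$\delta$-fixed point* of $F$ if $\|F(\tau)-\tau\|\le\delta$.

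### 2.2 Fisher Markets with Social Influence

An **influence Fisher market** has $n$ buyers and $m$ divisible goods, each in unit supply. An allocation is a matrix $X\in\mathbb R_+^{n\times m}$ with rows $x_i$. Buyer $i$ has a budget $b_i>0$, a set $N_i\subseteq[n]\setminus\{i\}$ of in-neighbors in a directed network, and a utility $u_i(x_i,X_{N_i})$. Utilities are continuous on the nonnegative orthant, and are concave and nondecreasing in $x_i$.

A pair $(X,p)$ with $p\ge0$ is a **competitive equilibrium (CE)** if two conditions hold. Each $x_i$ maximizes $u_i(\cdot,X_{N_i})$ subject to $p\cdot x_i\le b_i$. Also, $\sum_i x_{ij}\le1$ for each good $j$, with equality when $p_j>0$.

The following observation explains why we depart from the computational hypotheses of Zhao et al.

**Proposition 1.** *Let $u:\mathbb R_+^m\times\mathbb R_+^k\to\mathbb R$ be continuous and jointly concave, with $u(\lambda x,y)=\lambda u(x,y)$ for all $\lambda\ge0$. Then $u$ does not depend on $y$. If $u$ is also differentiable at $x=0$, then it is linear.*

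We instead place our hypotheses on demands.

**Assumption 1.** Each buyer $i$ has a nonempty set $S_i$ of goods that she values, and these sets cover $[m]$. For all $p>0$ and $X\in[0,1]^{n\times m}$, she has a unique optimal bundle $D_i(p,X)$, whose support is $S_i$. A number $B\ge1$ bounds $|\log D_{ij}(\mathbf 1,X)|$ for all such $X$, all $i$, and all $j\in S_i$.

**Definition 1.** An **$\varepsilon$-CE** is a pair $(X,p)$ with $p>0$ and $x_{ij}=0$ for $j\notin S_i$, such that for all $i$ and $j$:

1. $p\cdot x_i\le e^\varepsilon b_i$;
2. $u_i(e^\varepsilon x_i,X_{N_i})\ge u_i(y,X_{N_i})$ whenever $y\ge0$ and $p\cdot y\le b_i$;
3. $e^{-\varepsilon}\le\sum_i x_{ij}\le e^\varepsilon$.

For homogeneous utilities, condition 2 says that each buyer obtains an $e^{-\varepsilon}$ fraction of her optimal utility.

### 2.3 Elasticity Profiles

Call $X\in[0,1]^{n\times m}$ *admissible* if each $x_i$ has support $S_i$.

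**Definition 2.** A **profile** $(\Gamma,L,\mu)$ consists of $\Gamma\in\mathbb R_+^{h\times h}$, $L\in[1,\infty)^h$, and $\mu\in(0,1]^h$. Suppose each buyer $i$ is assigned a group $g(i)\in[h]$. For prices $p,p'>0$ and admissible $X,X'$, put
$$d=\|\log p'-\log p\|,\qquad d_g=\max_{k:\,g(k)=g}\ \max_{l\in S_k}|\log x'_{kl}-\log x_{kl}|,$$
with $d_g=0$ for an empty group. A market **conforms** to the profile if it satisfies Assumption 1 and, for some assignment, the following hold for all $p,p',X,X'$, every buyer $i$, and every $j\in S_i$, where $g=g(i)$.

- **(P1)** $|\log D_{ij}(p',X)-\log D_{ij}(p,X)|\le L_g\,d$.
- **(P2)** If $\log p'_j-\log p_j=d$, then $\log D_{ij}(p',X)-\log D_{ij}(p,X)\le-\mu_g\,d$.
- **(P3)** $|\log D_{ij}(p,X')-\log D_{ij}(p,X)|\le\sum_{g'}\Gamma_{gg'}d_{g'}$.

The **centrality** of the profile is $K=\sum_{s\ge1}\Gamma^sL\in[0,\infty]^h$.

For differentiable demands, (P1) bounds the sum of the absolute price elasticities of $D_{ij}$. Condition (P2) says that the own-price elasticity is negative and outweighs the cross-price elasticities by $\mu_g$. The normalization $\mu\le\mathbf 1\le L$ is forced by the budget constraint, as one sees by scaling all prices.

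With one group per buyer, $\Gamma$ is a weighted adjacency matrix of the network. With a single group and $\Gamma=\gamma$, the network is unrestricted, and
$$K\le\mu\iff\gamma\le\frac{\mu}{L+\mu}.\tag{2}$$

A **CES buyer** has an elasticity $\sigma>0$, continuous positive weights $w_{ij}(X_{N_i})$ for $j\in S_i$, and utility
$$u_i=\Big(\sum_{j\in S_i}w_{ij}^{1/\sigma}x_{ij}^{(\sigma-1)/\sigma}\Big)^{\sigma/(\sigma-1)}.$$
For $\sigma=1$, her utility is Cobb–Douglas with exponents $w_{ij}/\sum_l w_{il}$. These utilities are CCH in $x_i$, and the demand is
$$D_{ij}=\frac{b_i\,w_{ij}\,p_j^{-\sigma}}{\sum_{l\in S_i}w_{il}\,p_l^{1-\sigma}}.\tag{3}$$

**Lemma 1.** *A CES buyer satisfies (P1) with constant $\sigma+|\sigma-1|$, and the inequality in (P2) with constant $\sigma-|\sigma-1|$. If her log-weights change by a vector $f$, then each $\log D_{ij}$ changes by at most $\max_l f_l-\min_l f_l$ in absolute value.*

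For example, let $w_{ij}=(c_{ij}+\sum_{k\in N_i}a_{ijk}x_{kj})^\beta$, with $c_{ij}>0$ and $a_{ijk}\ge0$. This models imitation when $\beta>0$ and snobbery when $\beta<0$. By Lemma 1, (P3) holds with a single group and $\gamma=2|\beta|$, whatever the network and the coefficients.

## 3 Existence of Competitive Equilibrium via Nonexpansive Maps

Existence of CE is known in greater generality (Theorem A.1). In this section, we obtain it from a map that also yields uniqueness and our algorithms.

**Assumption 2.** The market conforms to a profile with $K\le\mu$.

Under this assumption, define
$$\Delta=\min_g(\mu_g-K_g),\qquad \Lambda=\max_gL_g,\qquad Q=\Big\lceil\frac{B+\log n}{\min_g\mu_g}\Big\rceil,\qquad W=\lceil B+\Lambda Q\rceil.$$

A *state* $\omega=(q,y)$ lists the log-prices $q=\log p$ and the log-quantities $y_{ij}=\log x_{ij}\le0$, $j\in S_i$, of an admissible allocation. We identify it with $(X,p)$. Let $Z_j(\omega)=\log\sum_iD_{ij}(\omega)$, and define
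$$\Phi(\omega)=\Big(q+\frac{Z(\omega)}\Lambda,\ \big(\min\{0,\log D_{ij}(\omega)\}\big)_{i,\,j\in S_i}\Big).$$
Thus $\Phi$ adjusts prices and bundles at the same time. We measure each bundle on a scale set by its owner's direct and indirect exposure to prices:
$$r_g=\Big(1+\frac\Delta2\Big)(L_g+K_g),\qquad \|(q,y)\|_*=\max\Big\{\|q\|,\ \max_{i,j}\frac{|y_{ij}|}{r_{g(i)}}\Big\}.$$
Let $\Omega$ be the box of states with $\|q\|\le Q$ and $-W\le y_{ij}\le0$. It contains $0$, and each of its points has $\|\omega\|_*\le W$.

**Lemma 2.** *Under Assumption 2:*

1. *$\Phi$ is $\big(1-\frac{\Delta}{6\Lambda}\big)$-Lipschitz in $\|\cdot\|_*$;*
2. *$\Phi(\Omega)\subseteq\Omega$;*
3. *a state with $\|\Phi(\omega)-\omega\|_*\le\xi$ is a $5\Lambda\xi$-CE.*

**Theorem 1.** *Under Assumption 2, the CE with positive prices are exactly the fixed points of $\Phi$. One of them lies in $\Omega$, and it is the only one if $\Delta>0$.*

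## 4 Computation of Competitive Equilibrium via Tâtonnement

Iterating $\Phi$ is a decentralized process. Each buyer responds once to the current prices and to her neighbors' previous bundles. Each price responds only to the demand for its own good. The only global parameter is $\Lambda$.

> **Algorithm 1: Myopic Tâtonnement for Influence Fisher Markets**
>
> **Inputs:** $\Lambda$ and a number of rounds $T$. **Output:** $(X^{(T)},p^{(T)})$.
>
> 1. Set $p^{(0)}=\mathbf 1$. Set $x^{(0)}_{ij}=1$ for $j\in S_i$, and $x^{(0)}_{ij}=0$ otherwise.
> 2. For $t=1,\dots,T$:
>    - Each buyer reports $\hat x_i=D_i(p^{(t-1)},X^{(t-1)})$.
>    - Set $p^{(t)}_j=p_j^{(t-1)}\big(\sum_i\hat x_{ij}\big)^{1/\Lambda}$ and $x^{(t)}_{ij}=\min\{1,\hat x_{ij}\}$.
>    - *Anchored variant only:* raise each $p^{(t)}_j$ and $x_{ij}^{(t)}$ to the power $t/(t+2)$.

For bit complexity, we represent prices and quantities by their logarithms. A *demand oracle* takes a rational state and returns all $\log D_{ij}$ to a requested accuracy.

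**Theorem 2.** *Under Assumption 2, the following hold.*

*(a) If $\Delta>0$, the iterates of Algorithm 1 satisfy*
$$\|\omega^{(t)}-\omega^*\|_*\le\Big(1-\frac\Delta{6\Lambda}\Big)^tW,$$
*where $\omega^*$ is the equilibrium of Theorem 1. Every iterate with $t\ge\frac{6\Lambda}{\Delta}\log\frac{10\Lambda W}{\varepsilon}$ is an $\varepsilon$-CE.*

*(b) For every $\Delta\ge0$, iterate $t$ of the anchored variant is a $\frac{20\Lambda W}{t+3}$-CE.*

*(c) Suppose we are given a rational profile, the groups, the sets $S_i$, the bound $B$, and a demand oracle. Then an $\varepsilon$-CE can be computed in time polynomial in $n$, $m$, the bit length of the profile, $\log B$, and $\log(1/\varepsilon)$. This includes the case $\Delta=0$.*

Linear utilities have set-valued demands, so they violate Assumption 1. Part (c) reaches them by smoothing, because it depends on $\Lambda$ only through its bit length.

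**Corollary 1.** *Theorem 2(c) remains true if some or all buyers, instead of obeying the conditions on demand, are isolated in the network and have nonzero linear utilities. Their budgets and nonnegative coefficients are rational and part of the input. For such a buyer, $S_i$ is the support of her coefficient vector.*

By Proposition 1, utilities that satisfy the computational assumption of Zhao et al. on the whole orthant are linear and uninfluenced. Corollary 1 therefore covers those markets, once goods that nobody values are discarded. If differentiability is required only in the interior, their class consists of CCH markets without influence. Some of these fall outside Assumption 2, and remain covered by the Eisenberg–Gale program. Corollary 2 below shows that this last fact does not extend to any positive level of influence.

Our class is not covered by arguments based on monotonicity. For homogeneous utilities, the operator used by Zhao et al. and by Datar is $G(X)=(b_i\nabla_{x_i}\log u_i)_{i\in[n]}$.

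**Proposition 2.** *For every $\gamma\in(0,1/2)$, there is a Cobb–Douglas market with three buyers and two goods that conforms to the profile $(\gamma,1,1)$ and has the following property. Its equilibrium allocation $X^*$ and some feasible allocation $X$ satisfy $\langle G(X),X^*-X\rangle<0$. In particular, $-G$ is not monotone, and $X^*$ is not globally variationally stable.*

## 5 Hardness of Competitive Equilibrium via Price Amplification

In this section, we show that the estimates behind Lemma 2 can all be nearly attained at once. Some buyers observe a price deviation and pass it through the network, which multiplies it by almost $K_a$. Other buyers turn the resulting change of taste into a new price deviation, which multiplies it by almost $1/\mu_a$. If $K_a>\mu_a$ for some group $a$, this loop amplifies, and the market can simulate an expanding map.

Fix a matrix $\Gamma$, a group $a$, positive elasticities $\sigma_0,\sigma_1,\dots,\sigma_h$, and an integer $R\ge1$. Put $\ell_g=\sigma_g+|\sigma_g-1|$ for $g\in[h]$. Define vectors $\ell^{(s)}$ and scalars $A_s$ by
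$$\ell^{(0)}=0,\quad \ell^{(s)}=\ell+\Gamma\ell^{(s-1)},\qquad A_0=0,\quad A_s=\frac{1+|\sigma_0-1|A_{s-1}}{\sigma_0}.$$
Let
$$J=(\Gamma\ell^{(R)})_a=\sum_{s=1}^R(\Gamma^s\ell)_a,\qquad M=\|\ell^{(R)}\|,\qquad \kappa=JA_R.$$
We assume $J>0$, and call $\kappa$ the *gain*. Let $\nu=1$ if $\sigma_0\ge1$, and $\nu=-1$ otherwise.

**Definition 3 (Block).** Let $\theta\in(0,1)$. The block with input $\phi\in[-1,1]$ has goods $(c,s)$ for $c\in\{1,2,3\}$ and $0\le s\le R$. Good $j=(c,s)$ has *reference price* $\bar p_j=\theta^{2s}$.

A *pair buyer* with minor good $j$, major good $l$, budget $b$, elasticity $\sigma$, and shift $f$ is a CES buyer on $\{j,l\}$ with weights
$$w_j=\theta e^f\bar p_j^{\,\sigma-1},\qquad w_l=\bar p_l^{\,\sigma-1}.$$
If she holds $x_j$ units of her minor good, her *reading* is $z=\log\frac{x_j\bar p_j}{\theta b}$. Her *clipped reading* is $\bar z=\operatorname{clip}_{[-M,M]}z$, which equals $-M$ when $x_j=0$.

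The block has three kinds of buyers.

- **Anchors.** For each $c$, one buyer of group $a$ has budget $1$ and values only $(c,0)$.
- **Setters.** For each $c$ and $s\in[R]$, a pair buyer of group $a$ has minor good $(c,s)$ and major good $(c,s-1)$. Her budget is $\theta^{2s-1}$, her elasticity is $\sigma_0$, and her shift is $(-1)^c\nu^{R-s}\phi/A_R$.
- **Observers.** For each $g\in[h]$ and $s\in[R]$, a pair buyer $(g,s)$ of group $g$ has minor good $(1,R)$. Her major good is $(2,R)$ if $\sigma_g\ge1$, and $(3,R)$ otherwise. Her budget is $\theta^{2R+1}$ and her elasticity is $\sigma_g$. Her shift is $(\Gamma\bar z^{(s-1)})_g$, where $\bar z^{(s)}$ is the vector of clipped readings of the observers $(\cdot,s)$ and $\bar z^{(0)}=0$.

The *output* of the block is $\tau=\operatorname{clip}\big((\Gamma\bar z^{(R)})_a/J\big)$.

For a map $F:[-1,1]^N\to[-1,1]^N$, the market $\mathcal M(F)$ consists of $N$ blocks with disjoint goods and buyers. Block $v$ has input $F_v(\tau)$, where $\tau=(\tau_1,\dots,\tau_N)$ is the vector of outputs. Influence runs only from one layer of observers to the next, and from the last layer to setters. The network is therefore acyclic, with paths of length at most $R$, and $n=\Theta(N)$.

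**Lemma 3.** *For every $\delta>0$, there are rational $\theta,\varepsilon>0$ with the following properties.*

1. *Every CE of a block with fixed input $\phi$ has positive prices and satisfies $|\tau-\phi|\le\delta$.*
2. *For every $N$ and every $\kappa$-Lipschitz $F$, the market $\mathcal M(F)$ satisfies (P3) with the matrix $\Gamma$. It satisfies Assumption 1 with $B$ independent of $N$ and $F$.*
3. *In every $\varepsilon$-CE of such a market, $\tau$ is a $\delta$-fixed point of $F$.*

**Theorem 3.** *Fix a rational profile with $K_a>\mu_a$ for some group $a$, where $K_a=\infty$ is allowed. There are constants $\varepsilon>0$, $B$, and $R$ for which the following hold. Consider the conforming markets with bound $B$, CES buyers, and an acyclic network of depth at most $R$.*

*(a) Finding an $\varepsilon$-CE is PPAD-hard, even when in-degrees are at most $3h$ and log-weights are explicit piecewise-linear functions of the neighbors' log-quantities.*

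*(b) Every deterministic algorithm that finds an $\varepsilon$-CE from demand queries needs $2^{\Omega(n)}$ queries in the worst case. This remains true if it may also query the buyers' Nash equilibrium at any positive prices.*

*(c) Some of these markets have $2^{\Omega(n)}$ CE with positive prices.*

**Remark 1.** Definition 1 forbids buyers to hold goods that they do not value. If this requirement is dropped, parts (a) and (b) hold with accuracy $\varepsilon/(3n)$ in place of $\varepsilon$.

Theorems 2 and 3 together classify every rational profile. The construction also works when all buyers must share one elasticity.

**Corollary 2.** *Fix rational $\sigma,\gamma>0$. Consider the markets of CES buyers with common elasticity $\sigma$ that satisfy Assumption 1, and (P3) with one group and $\Gamma=\gamma$. Let $\gamma^*$ be as in (1).*

- *If $\gamma\le\gamma^*(\sigma)$, then Theorem 2 applies, with $\Delta>0$ when the inequality is strict.*
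- *If $\gamma>\gamma^*(\sigma)$, then the conclusions of Theorem 3 hold for this class.*

*In particular, when $\sigma\le1/2$, the problem is PPAD-hard for every $\gamma>0$.*

## 6 Conclusion

We classified influence Fisher markets by bounds on their demand elasticities. For regular, diagonally dominant demands, equilibria can be computed to high accuracy in polynomial time whenever each group's centrality is at most its margin. Under strict inequality, a simple *tâtonnement* converges linearly. Every rational profile that violates the condition admits PPAD-hard markets and markets with exponentially many equilibria.

The lower bounds concern the worst market conforming to a profile, so particular markets beyond the threshold may still be easy. Our hard markets let the consumption of one good affect the taste for another, and their influence runs in one direction. We leave open the thresholds for imitation on the same good only, and for reciprocal influence.

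## A Preliminaries

Besides Brouwer's theorem, we use four results.

**Theorem A.1** (Zhao et al., 2023, following Arrow and Debreu, 1954). *An influence Fisher market has a CE if every utility is continuous, and is concave and nonsatiated in the buyer's own bundle.*

**Theorem A.2** (OpenAI, 2026; Lu, Xiao, and Fang, 2026, Lemma 4). *Let $f:[-1,1]^N\to[-1,1]^N$ be nonexpansive in the maximum norm, and suppose an oracle evaluates it at dyadic points to any requested accuracy. A dyadic $2^{-k}$-fixed point can be found in bit time polynomial in $N$ and $k$, requesting only polynomially many bits of accuracy.*

Theorem A.2 enters only through Theorem 2(c).

**Theorem A.3** (Deligkas et al., 2022). *The following problem, Pure-Circuit, is PPAD-complete. We are given a set of nodes, each the output of exactly one gate, and must assign them values in $\{0,1,\bot\}$ that satisfy all gates. There are two kinds of gate.*

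- *A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if either input is $1$.*
- *A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.*

**Theorem A.4** (Hirsch, Papadimitriou, and Vavasis, 1989). *There are constants $\lambda_0,\delta_0>0$ such that every deterministic algorithm that finds a $\delta_0$-fixed point of each $\lambda_0$-Lipschitz self-map of $[-1,1]^N$ by evaluating the map needs $2^{\Omega(N)}$ evaluations in the worst case.*

## B Omitted Proofs

### Proof of Proposition 1

Homogeneity gives $u(0,\cdot)=0$. Let $y,y'$ be strictly positive. Choose $\lambda\in(0,1)$ so small that $y''=(y-\lambda y')/(1-\lambda)\ge0$. Since $(x,y)=\lambda(x/\lambda,y')+(1-\lambda)(0,y'')$, concavity gives
$$u(x,y)\ge\lambda u(x/\lambda,y')=u(x,y').$$
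Exchanging $y$ and $y'$ gives equality, and continuity extends it to the boundary. If $u$ is differentiable at $0$, then $u(x)=\lim_{\lambda\downarrow0}u(\lambda x)/\lambda=\nabla u(0)\cdot x$. ∎

### Proof of Lemma 1

Suppose log-prices move by at most $d$. The logarithm of the denominator of (3) moves by at most $|\sigma-1|d$. The logarithm of the numerator moves by exactly $-\sigma(\log p'_j-\log p_j)$. This proves the first two claims.

If the log-weights move by $f$, then the logarithm of the numerator moves by $f_j$. The logarithm of the denominator moves by an amount in $[\min_lf_l,\max_lf_l]$. ∎

### Proof of Lemma 2

We have $\Gamma(L+K)=K$, so $\Gamma r=(1+\Delta/2)K$. Since $K_g\le1\le L_g$ and $\Delta\le1$, we also have $1\le r_g\le3L_g$. Hence
$$\mu_g-(\Gamma r)_g\ge\frac\Delta2,\qquad L_g+(\Gamma r)_g=r_g-\frac\Delta2L_g\le\Big(1-\frac\Delta6\Big)r_g.\tag{4}$$

*Part 1.* Let $\omega=(q,y)$ and $\omega'=(q',y')$ be states, and let $\zeta\ge\|q'-q\|$. Fix a good $j$ and a buyer $i$ of group $g$ with $j\in S_i$. Let $q''$ agree with $q'$, except that $q''_j=q_j+\zeta$. Apply (P2) to the move from $q$ to $q''$, and (P1) to the move from $q''$ to $q'$. This gives
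$$\log D_{ij}(q',y)-\log D_{ij}(q,y)\le-\mu_g\zeta+\Lambda\big(\zeta-(q'_j-q_j)\big).\tag{5}$$

Now take $\zeta=\|\omega'-\omega\|_*$. By (P3), replacing $y$ with $y'$ changes $\log D_{ij}$ by at most $(\Gamma r)_g\zeta$. By (4) and (5),
$$\log D_{ij}(\omega')-\log D_{ij}(\omega)\le-\frac\Delta2\zeta+\Lambda\big(\zeta-(q'_j-q_j)\big).$$
The right side does not depend on $i$, so it also bounds $Z_j(\omega')-Z_j(\omega)$. Therefore
$$\Big(q'_j+\frac{Z_j(\omega')}\Lambda\Big)-\Big(q_j+\frac{Z_j(\omega)}\Lambda\Big)\le\Big(1-\frac\Delta{2\Lambda}\Big)\zeta.$$
Exchanging the two states bounds the absolute value.

For the bundle coordinates, (P1), (P3), and (4) give
$$|\log D_{ij}(\omega')-\log D_{ij}(\omega)|\le\big(L_g+(\Gamma r)_g\big)\zeta\le\Big(1-\frac\Delta6\Big)r_g\zeta.$$
Taking the minimum with $0$ does not increase differences. Since $\Lambda\ge1$, part 1 follows.

*Part 2.* Write $\Phi_q$ for the price part of $\Phi$, and $\underline\mu=\min_g\mu_g$. The argument above, with $y'=y$ and $\zeta=\|q'-q\|$, shows that $\Phi_q(\cdot,y)$ is $(1-\underline\mu/\Lambda)$-Lipschitz. Moreover, $-B\le Z_j(0,y)\le B+\log n$, so $\|\Phi_q(0,y)\|\le\underline\mu Q/\Lambda$. Thus $\|q\|\le Q$ implies $\|\Phi_q(q,y)\|\le Q$. By (P1), it also implies $|\log D_{ij}(q,y)|\le B+\Lambda Q\le W$.

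*Part 3.* The price coordinates give $|Z_j(\omega)|\le\Lambda\xi$. In particular $\log D_{ij}(\omega)\le\Lambda\xi$, so truncating it at $0$ changes it by at most $\Lambda\xi$. Since $r_g\le3\Lambda$,
$$|y_{ij}-\log D_{ij}(\omega)|\le4\Lambda\xi.\tag{6}$$
Take $\varepsilon=5\Lambda\xi$. Condition 1 of Definition 1 holds because $x_i\le e^\varepsilon D_i(\omega)$. Condition 2 holds because $e^\varepsilon x_i\ge D_i(\omega)$ and $u_i$ is nondecreasing. Condition 3 follows from (6) and the bound on $Z_j$. ∎

### Proof of Theorem 1

At a fixed point, $Z=0$, and (6) gives $x_i=D_i(p,X)$. So the state is a CE.

Conversely, a CE with positive prices has $\sum_ix_{ij}=1$ and $x_i=D_i(p,X)$. Its allocation is therefore admissible, and its state is fixed by $\Phi$.

Brouwer's theorem on $\Omega$ gives a fixed point. If $\Delta>0$, then $\Phi$ is a contraction on the set of all states, so there is no other. ∎

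### Proof of Theorem 2

*(a)* Algorithm 1 sets $\omega^{(0)}=0$ and $\omega^{(t)}=\Phi(\omega^{(t-1)})$. The distance bound follows from Lemma 2 and $\|\omega^*\|_*\le W$. The residual $\|\Phi(\omega^{(t)})-\omega^{(t)}\|_*$ is at most twice the distance to $\omega^*$. By part 3 of Lemma 2, iterate $t$ is thus a $10\Lambda We^{-t\Delta/(6\Lambda)}$-CE.

*(b)* Now $\omega^{(t)}=\frac t{t+2}\Phi(\omega^{(t-1)})$. The box $\Omega$ is convex, contains $0$, and is invariant under $\Phi$. Hence all iterates and their images lie in $\Omega$. For $t\ge1$,
$$\omega^{(t+1)}-\omega^{(t)}=\frac{t+1}{t+3}\big(\Phi(\omega^{(t)})-\Phi(\omega^{(t-1)})\big)+\frac{2\,\Phi(\omega^{(t-1)})}{(t+2)(t+3)}.$$
So $a_t=\|\omega^{(t+1)}-\omega^{(t)}\|_*$ satisfies
$$(t+2)(t+3)a_t\le(t+1)(t+2)a_{t-1}+2W,\qquad 6a_0\le2W.$$
Summing gives $(t+2)(t+3)a_t\le2W(t+1)$, and hence $a_t\le2W/(t+3)$. Also $\|\Phi(\omega^{(t)})-\omega^{(t+1)}\|_*\le2W/(t+3)$. The residual at $\omega^{(t)}$ is therefore at most $4W/(t+3)$, and part 3 of Lemma 2 applies.

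*(c)* Since $K$ is finite and $L>0$, we have $\Gamma^s\to0$. Thus $L+K=(I-\Gamma)^{-1}L$, and $r$ is a rational vector computable in polynomial time.

Let $\psi$ multiply each price coordinate by $W$, and each coordinate $y_{ij}$ by $Wr_{g(i)}$. Then $\|\psi(v)\|_*=W\|v\|$. Let $\Pi$ be the coordinatewise projection onto $\Omega$. By Lemma 2,
$$f=\psi^{-1}\circ\Phi\circ\Pi\circ\psi$$
is a nonexpansive self-map of a cube $[-1,1]^N$ with $N\le m+nm$.

One demand query and polynomial additional time suffice to evaluate $f$ to any requested accuracy. Indeed, $Z_j$ is a $1$-Lipschitz function of the numbers $\log D_{ij}$. It can be computed by factoring out the largest term and discarding negligible ones.

Theorem A.2 now gives an $\varepsilon/(5\Lambda W)$-fixed point $v$ of $f$. Put $\omega=\Pi\psi(v)$. Because $\Phi(\omega)\in\Omega$,
$$\|\Phi(\omega)-\omega\|_*\le\|\Phi(\omega)-\psi(v)\|_*\le\frac\varepsilon{5\Lambda}.$$
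So $\omega$ is an $\varepsilon$-CE. ∎

### Proof of Corollary 1

Let $\sigma=2+\lceil m/\varepsilon\rceil$. Replace each linear utility $u(x)=\sum_jv_jx_j$ by the CES utility $\tilde u$ with elasticity $\sigma$ and weights $v_j^{\sigma-1}$. By subadditivity of concave powers and the power mean inequality,
$$u\le\tilde u\le m^{1/(\sigma-1)}u\le e^\varepsilon u.$$

Put these buyers in a new group with $L_g=2\sigma-1$, $\mu_g=1$, and a zero row and column in $\Gamma$. The new group has centrality $0$, and the other centralities are unchanged. By Lemma 1, Assumption 2 holds.

The new profile has polynomial bit length, and the new value of $\log B$ is polynomially bounded. The new log-demands can be evaluated from (3) in polynomial time, in the same way as $Z_j$. Theorem 2(c) thus gives an $\varepsilon$-CE of the modified market.

For each replaced buyer and each affordable bundle $y$,
$$u(e^{2\varepsilon}x)\ge\tilde u(e^\varepsilon x)\ge\tilde u(y)\ge u(y).$$
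The result is therefore a $2\varepsilon$-CE of the original market. Halving $\varepsilon$ finishes the proof. ∎

### Proof of Proposition 2

Define $c>0$ by $\frac12+c=\frac{2^\gamma}{1+2^\gamma}$, and let $\beta=c^2/4$. The budgets are $(\beta,1,1)$. Put
$$x_1^*=\frac{\beta}{2+\beta}(1,1),\qquad x_2^*=x_3^*=\frac1{2+\beta}(1,1).$$
Buyers 1 and 3 have weights $(1,1)$. Buyer 2 has weights $(e^f,1)$, where
$$f=\gamma\operatorname{clip}_{[0,\log2]}\log(x_{11}^*/x_{11}).$$
By Lemma 1, the market conforms to $(\gamma,1,1)$. The allocation $X^*$ is an equilibrium at the prices $p^*=(1+\beta/2)\mathbf 1$.

Let $\eta=c/2$, and consider the feasible allocation
$$x_1=\frac{x_1^*}2,\qquad x_2=\frac{(1+\eta,1-\eta)}{2+\beta},\qquad x_3=\frac{(1-\eta,1+\eta)}{2+\beta}.$$
There buyer 2 has exponents $(\frac12+c,\frac12-c)$. Summing over the three buyers,
$$\langle G(X),X^*-X\rangle=\beta+\frac{\eta^2-2c\eta}{1-\eta^2}+\frac{\eta^2}{1-\eta^2}=\frac{c^2}4-\frac{c^2}{2(1-\eta^2)}<0.$$
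If $-G$ were monotone, this quantity would be at least
$$\langle G(X^*),X^*-X\rangle=p^*\cdot\Big(\mathbf 1-\sum_ix_i\Big)\ge0.\qquad∎$$

### Proof of Lemma 3

*Step 1: prices in an exact equilibrium of a block.* Fix the input $\phi$ and a CE. Constants in $O(\cdot)$ may depend on $\Gamma$, $h$, $R$, and the elasticities, but not on $\theta$ or $\phi$. Assume $hR\theta<1/2$.

Every buyer can afford positive utility. At a bundle of positive utility, a CES utility is strictly increasing in each valued good. Since every good is valued by someone, no price is zero. Each price therefore equals the total spending on that good.

Put $\pi_j=\log(p_j/\bar p_j)$. For a pair buyer, let
$$H=\exp\big(f+(1-\sigma)(\pi_j-\pi_l)\big).$$
By (3), she spends $\theta bH/(1+\theta H)$ on her minor good. Her reading is therefore
$$z=f-\sigma\pi_j+(\sigma-1)\pi_l-\log(1+\theta H).\tag{7}$$

We claim that
$$\pi_{(c,s)}=(-1)^c\nu^{R-s}\frac{A_s}{A_R}\phi+O(\theta).\tag{8}$$
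For $s=0$, the anchor spends $1$ on the good and one setter spends at most $\theta$, so (8) holds.

Let $s\ge1$ and $j=(c,s)$, and assume (8) for $s-1$. The setter whose minor good is $j$ has $\theta b=\bar p_j$. All other buyers of $j$ have total budget at most $hR\theta\bar p_j$. With $P=e^{\pi_j}$, we obtain
$$0\le P-\frac H{1+\theta H}\le hR\theta,\qquad H=CP^{1-\sigma_0},\qquad C=e^{f+(\sigma_0-1)\pi_{(c,s-1)}}.\tag{9}$$
By induction, $|\log C|=O(1)$. We bound $P$ on both sides.

- If $P\ge1$, then (9) gives $P\le H+P/2$, so $P^{\sigma_0}\le2C$.
- If $P\le1$, then $P\ge\frac12\min\{H,1/\theta\}$ and $\theta<1/2$ give $P\ge H/2$, so $P^{\sigma_0}\ge C/2$.

Thus $|\log P|$ and $|\log H|$ are both $O(1)$. Now (9) gives $\log P=\log H+O(\theta)$, that is,
$$\sigma_0\pi_{(c,s)}=f+(\sigma_0-1)\pi_{(c,s-1)}+O(\theta).$$
Substituting the setter's shift, the identity $\sigma_0-1=\nu|\sigma_0-1|$, and the recursion for $A_s$ proves (8).

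*Step 2: the output.* By (8), $\pi_{(c,R)}=(-1)^c\phi+O(\theta)$. For an observer of group $g$, the choice of major good then gives
$$-\sigma_g\pi_j+(\sigma_g-1)\pi_l=\ell_g\phi+O(\theta).$$
Her shift is bounded, so her value of $H$ is $O(1)$. By (7), the readings of layer $s$ satisfy
$$z^{(s)}=\Gamma\bar z^{(s-1)}+\ell\phi+O(\theta).$$
The vectors $\ell^{(s)}$ are nonnegative and nondecreasing in $s$. So the entries of $\ell^{(s)}\phi$ lie in $[-M,M]$, and clipping does not increase the distance to them. Induction gives $\bar z^{(s)}=\ell^{(s)}\phi+O(\theta)$. Hence $\tau=\phi+O(\theta)$.

Fix a rational $\theta$ for which this error is at most $\delta/2$. This proves part 1.

*Step 3: approximate equilibria of a block.* Call a pair $(X,p)$ for a block *$\varepsilon$-loose* if it satisfies conditions 1 and 2 of Definition 1 and, for every good $j$,
$$\sum_ix_{ij}\le e^\varepsilon,\qquad p_j\Big(e^{-\varepsilon}-\sum_ix_{ij}\Big)\le\varepsilon.\tag{10}$$
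We claim that for some rational $\varepsilon\in(0,1)$, every $\varepsilon$-loose pair has $|\tau-\phi|\le\delta$, whatever the input $\phi$.

Suppose not. Take $\varepsilon_k\to0$, inputs $\phi_k$, and $\varepsilon_k$-loose pairs $(X^k,p^k)$ that violate the bound. The allocations are bounded by (10). So are the prices, since
$$e^{-\varepsilon_k}p_j^k\le\varepsilon_k+e^{\varepsilon_k}\sum_ib_i.$$
Pass to a subsequence converging to $(\phi,X,p)$. In the limit, budgets are respected, no good is overallocated, and every good with a positive price is sold out.

Suppose $p\cdot y\le b_i$ and $0<\lambda<1$. Then $\lambda y$ is affordable at $p^k$ for all large $k$. Utilities are jointly continuous in all bundles and in $\phi$. So condition 2 gives $u_i(x_i,X_{N_i})\ge u_i(\lambda y,X_{N_i})$ in the limit. Letting $\lambda\to1$ shows that $(X,p)$ is a CE of the block with input $\phi$.

The output is continuous in $X$, so this CE has $|\tau-\phi|\ge\delta$. This contradicts Step 2, and proves the claim. The constant $\varepsilon$ concerns a single block, so it does not depend on $N$ or $F$.

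*Step 4: the whole market.* An $\varepsilon$-CE of $\mathcal M(F)$ restricts to an $\varepsilon$-loose pair for block $v$ with input $F_v(\tau)$. Step 3 gives $|\tau_v-F_v(\tau)|\le\delta$, which is part 3.

For part 2, note that all shifts are uniformly bounded. The other parameters of the buyers come from a fixed finite set. Hence (3) gives Assumption 1 with a constant $B$.

By Lemma 1, a pair buyer's log-demands change by at most the change in her shift. A reading is a log-quantity plus a constant. So the shift of an observer of group $g$ changes by at most $\sum_{g'}\Gamma_{gg'}d_{g'}$.

Likewise, each output changes by at most $J^{-1}\sum_{g'}\Gamma_{ag'}d_{g'}$. A setter's shift changes by at most $\kappa/A_R=J$ times this amount, which is $\sum_{g'}\Gamma_{ag'}d_{g'}$. Anchors are uninfluenced. This proves (P3). ∎

### Proof of Theorem 3

Take $\sigma_0=(1+\mu_a)/2$ and $\sigma_g=(1+L_g)/2$ for $g\in[h]$. By Lemma 1, the constants in (P1) and (P2) are $1$ and $\mu_a$ for setters, and $L_g$ and $1$ for observers of group $g$. Anchors have demand $1/p_j$, so both of their constants are $1$. By Lemma 3, $\mathcal M(F)$ therefore conforms to the profile whenever $F$ is $\kappa$-Lipschitz.

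Here $\ell=L$. As $R\to\infty$, we have $J\to K_a$ and
$$A_R\to\frac1{\sigma_0-|\sigma_0-1|}=\frac1{\mu_a}.$$
Fix $R$ with $\kappa>1$. Choose a rational $\alpha\in(0,1)$ with $1+\alpha\max\{4,\lambda_0\}\le\kappa$. Apply Lemma 3 with
$$0<\delta<\min\{\alpha/4,\ \alpha\delta_0,\ 1-1/\kappa\}.$$

Let $\hat F$ be a self-map of $[-1,1]^N$ with Lipschitz constant at most $\max\{4,\lambda_0\}$. Then $F=(1-\alpha)\,\mathrm{id}+\alpha\hat F$ is a $\kappa$-Lipschitz self-map, and $F-\mathrm{id}=\alpha(\hat F-\mathrm{id})$. So in any $\varepsilon$-CE of $\mathcal M(F)$, the vector $\tau$ is a $(\delta/\alpha)$-fixed point of $\hat F$.

*(a)* Given a Pure-Circuit instance, use one coordinate per node. For a NOR gate with inputs $u,v$ and output $w$, set
$$\hat F_w(\tau)=\operatorname{clip}(-2\max\{\tau_u,\tau_v\}).$$
For a PURIFY gate with input $u$ and outputs $v,w$, set
$$\hat F_v(\tau)=\operatorname{clip}(4\tau_u+1),\qquad \hat F_w(\tau)=\operatorname{clip}(4\tau_u-1).$$
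This map is $4$-Lipschitz. Each $F_v$ depends on at most three coordinates, so in-degrees are at most $3h$. The market is assembled in polynomial time from finitely many fixed kinds of buyer.

An $\varepsilon$-CE yields a $1/4$-fixed point $\tau$ of $\hat F$. Compute a rational $\tau'\in[-1,1]^N$ within $1/20$ of $\tau$. Then $\tau'$ is a $1/2$-fixed point of $\hat F$.

Assign node $v$ the value $1$ if $\tau'_v\ge1/2$, the value $0$ if $\tau'_v\le-1/2$, and $\bot$ otherwise. A node with $\hat F_v(\tau')=1$ receives $1$, and a node with $\hat F_v(\tau')=-1$ receives $0$. We check the gates.

- At a NOR gate, two inputs with value $0$ give $\hat F_w=1$. An input with value $1$ gives $\hat F_w=-1$.
- At a PURIFY gate, $\tau'_u\ge0$ gives $\hat F_v=1$, and $\tau'_u\le0$ gives $\hat F_w=-1$. If $|\tau'_u|\ge1/2$, then both $\hat F_v$ and $\hat F_w$ equal the sign of $\tau'_u$.

All gates are satisfied, so Theorem A.3 applies.

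*(b)* Let $\hat F$ be an unknown $\lambda_0$-Lipschitz map. A demand query specifies an allocation, which determines $\tau$. It can therefore be answered with one evaluation of $\hat F$.

The same holds for a Nash equilibrium query. At given prices, the observers' bundles are determined layer by layer without reference to $\hat F$. One evaluation then determines the setters' bundles.

An $\varepsilon$-CE yields a $\delta_0$-fixed point of $\hat F$. Since $n=\Theta(N)$, Theorem A.4 gives the bound.

*(c)* Take instead $F_v(\tau)=\operatorname{clip}(\kappa\tau_v)$. By Theorem A.1, the blocks with fixed inputs $1$ and $-1$ each have a CE. By part 1 of Lemma 3, their prices are positive, and their outputs exceed $1/\kappa$ and fall below $-1/\kappa$, respectively.

Choose one of these two equilibria independently in each block. Then $F_v(\tau)$ equals the input chosen for block $v$, so the combination is a CE of $\mathcal M(F)$. This gives $2^N$ distinct equilibria. ∎

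### Proof of Remark 1

Let $\varepsilon'=\varepsilon/(3n)$. Consider a pair for $\mathcal M(F)$ with positive prices that satisfies conditions 1–3 of Definition 1 at accuracy $\varepsilon'$, with arbitrary supports.

By homogeneity and condition 2, each buyer spends at least $e^{-\varepsilon'}b_i$ on $S_i$. Since $b_i\le1$, she spends at most $e^{\varepsilon'}-e^{-\varepsilon'}\le3\varepsilon'$ on other goods. So the buyers outside a block spend at most $\varepsilon$ in total on its goods.

The restriction to each block therefore satisfies (10), and is $\varepsilon$-loose. Step 4 of the proof of Lemma 3, and the proofs of Theorem 3(a) and (b), now apply unchanged. ∎

### Proof of Corollary 2

Put $L=\sigma+|\sigma-1|$ and $\mu=\sigma-|\sigma-1|$. If $\sigma>1/2$, then $\mu>0$ and $\mu/(L+\mu)=\gamma^*(\sigma)$. The positive statement follows from Lemma 1 and (2).

Now suppose $\gamma>\gamma^*(\sigma)$. Use Definition 3 with $h=1$ and $\sigma_0=\sigma_1=\sigma$. The anchors value only one good, so all buyers are CES buyers of elasticity $\sigma$. We have
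$$\kappa=\Big(L\sum_{s=1}^R\gamma^s\Big)\Big(\frac1\sigma\sum_{s=0}^{R-1}\Big(\frac{|\sigma-1|}\sigma\Big)^s\Big).$$
If $\gamma\ge1$ or $\sigma\le1/2$, this tends to infinity with $R$. Otherwise it tends to $\gamma L/((1-\gamma)\mu)$, which exceeds $1$.

Fix $R$ with $\kappa>1$. From that point on, the proof of Theorem 3 uses only this inequality and Lemma 3, so it applies unchanged. ∎
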